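# Network Change Point Detection from Degree Vectors: Minimax Limits and the Optimality of Graph Spanning Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph spanning ratio (GSR) method of Papagiannouli, Sun and Spokoiny monitors a dynamic network through its node degrees. We determine how much better any test could do with the same data. Suppose that $n$ Erdős–Rényi graphs with $d$ nodes and density $p\in[1/d,1/2]$ are followed by $n$ graphs whose edge probabilities have moved by a matrix $\Delta$ with entries $O(p)$. We prove that the minimax separation rate for $\|\Delta\|_F^2$, over all tests based on degree vectors, is
$$\min\Big\{p^2d^2,\ \frac{p\,d^{3/2}}{\sqrt n},\ \frac{p^2d^3}{n\{(1-2p)^2+1/d\}}\Big\}.$$
For fixed $p$, GSR is rate optimal exactly up to windows of order $d^3$, or of order $d^5$ when $p=1/2$. Below these thresholds we find the exact limiting maximin power: no test improves on GSR by more than a factor of two in window length. If the baseline is unknown, a change of constant size on a constant fraction of the edges can remain undetectable until $n$ is of order $d^2$.

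## 1 Introduction

Change-point detection (CPD) began with the inspection of scalar measurements [13] and is now widely applied to sequences of networks. A network on $d$ nodes has about $d^2/2$ possible edges, so each snapshot is often summarized before it is tested. Papagiannouli, Sun and Spokoiny [14, Section 4.2] represent a snapshot by the connectivity of its $d$ nodes, which we read as the degree vector. They apply their spanning ratios to these vectors and report high power against changes in the density of an Erdős–Rényi graph with $p=1/2$. They also propose the method for structural changes. This raises two questions: which changes can the ratios detect, and could another test extract more from the same vectors?

In statistical terms, the matrix of edge probabilities equals $P$ before a candidate change point and $Q=P+\Delta$ after it, and we test whether $\Delta=0$. The difficult alternatives are those that preserve every expected degree. Such changes are still visible in principle, since the joint cumulants of two degrees are the cumulants of the edge between them. This observation underlies network tomography [18, 16], but it does not say how many snapshots are needed.

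When the adjacency matrices are observed, the problem is well understood. For edge probabilities $O(p)$ with $p\ge1/d$ and $n\ge2$, Ghoshdastidar et al. [8] show that the separation rate for $\|\Delta\|_F^2$ is $pd/n$. Unknown change locations are treated in [19, 7]. Particular degree statistics of a single graph are studied in [17, 2, 12], and sharp thresholds are known in the $\beta$-model, where the degrees are sufficient [10]. More recently, Ali [1] compares change detectors empirically at matched expected degree. Dan [4] shows that, without vertex correspondence, signed tree counts have trivial asymptotic power against degree-preserving alternatives. In our setting the nodes keep their labels, the degrees are not sufficient, and every function of them is allowed. To our knowledge, the only lower bound previously available here is the one inherited from the adjacency matrices.

Our findings are as follows.

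1. **Minimum radius.** We obtain the separation rate of degree tests for all $n\ge2$ and $1/d\le p\le1/2$, with no logarithmic gap. Where the middle term above is the smallest, passing to degrees costs a factor of order $\sqrt{nd}$.
2. **Optimality of GSR.** For fixed $p$, the mean and variance ratios together attain this rate if and only if $n=O(d^3)$, or $n=O(d^5)$ at $p=1/2$. Below these thresholds we identify the optimal constant.
3. **Unknown baseline.** For dense inhomogeneous graphs the rate is $d^2\min\{1,d^2/n\}$. Changes that two adjacency matrices on each side would reveal can require of order $d^2$ degree vectors.

The main difficulty is that the likelihood of a degree vector involves counting graphs with prescribed degrees. We avoid this count. The edge switch, familiar from graph enumeration [9] and conditional sampling [6], gives polynomial identities that no function of the degrees can detect. We use them to replace the likelihood ratio of the graph by a function with the same conditional expectation and a much smaller variance. We then differentiate the power along a path of random sign priors. Such priors are standard [3], and the differentiation is a form of Russo's formula [15]. No theorem of [14] is used.

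Section 2 sets out the model and the tests, Section 3 states the results, and Section 4 returns to the experiment of [14]. The proofs are in Appendix A.

## 2 Method: degree-based CPD

### 2.1 Notation

A window consists of independent random graphs on $\{1,\dots,d\}$ with adjacency matrices $A_1,\dots,A_{2n}$. Edges are independent. Their probabilities form a symmetric matrix with zero diagonal, equal to $P$ for $t\le n$ and to $Q$ for $t>n$. We observe only the degree vectors $Y_t=A_t\mathbf 1$. A *degree test* is any function $\psi(Y_1,\dots,Y_{2n})\in[0,1]$. Write $\Delta=Q-P$ and $\delta=\Delta\mathbf 1$. For $1/d\le p\le1/2$, put
$$q=1-p,\qquad b=1-2p,\qquad r=\frac{p\,d^{3/2}}{\sqrt n},\qquad n_*=\frac{p^2d^3}{(b^2+1/d)^2}.$$

**Erdős–Rényi baseline.** Every off-diagonal entry of $P$ equals the known value $p$. We test
$$H_0:\ Q=P\qquad\text{against}\qquad H_1(\rho):\ \|\Delta\|_F\ge\rho,\quad \max_{i,j}Q_{ij}\le4p.$$
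The last condition keeps sparse graphs sparse and is void for $p\ge1/4$.

**Unknown baseline.** For a class $\mathcal P$ of matrices, $H_0$ states that $P=Q\in\mathcal P$. The alternative $H_1(\rho)$ states that $P,Q\in\mathcal P$ and $\|\Delta\|_F\ge\rho$.

Let $W,W_{\rm L},W_{\rm R}$ be the sums of $\|Y_t-Y_{t'}\|^2$ over all pairs in the window, in its left half and in its right half. Let $S_{\rm L},S_{\rm R}$ be the traces of the two unbiased sample covariance matrices, and let $S_\mu=n\|\bar Y_{\rm R}-\bar Y_{\rm L}\|^2$. The ratios of [14], for the complete graph and a symmetric window, are
$$R_\mu=\frac{W-2W_{\rm L}-2W_{\rm R}}{2W_{\rm L}+2W_{\rm R}}=\frac{S_\mu}{2(n-1)(S_{\rm L}+S_{\rm R})},\qquad R_{\sigma-}=\frac{W_{\rm L}}{W_{\rm R}}=\frac{S_{\rm L}}{S_{\rm R}},\qquad R_{\sigma+}=\frac{S_{\rm R}}{S_{\rm L}}.$$
A ratio with zero denominator is set to $+\infty$.

### 2.2 Test statistics and thresholds

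Let $v_2(x)=x(1-x)$ and $v_3(x)=x(1-x)(1-2x)$ be the second and third Bernoulli cumulants. Put $\Delta_a=v_a(Q)-v_a(P)$, taken entrywise, and $\tau_P=\sum_{i\ne j}v_2(P_{ij})$. Then $\mathbb ES_{\rm L}=\tau_P$ and $\mathbb ES_{\rm R}=\tau_Q$. For the Erdős–Rényi baseline,
$$(\Delta_2)_{ij}=b\Delta_{ij}-\Delta_{ij}^2,\qquad \tau_P-\tau_Q=\|\Delta\|_F^2-b\,\mathbf 1^T\delta. \tag{2.1}$$
A change that preserves the expected degrees therefore lowers their total variance. By (2.1), the statistic
$$T_1=\tau_P-S_{\rm R}+b\,\mathbf 1^T(\bar Y_{\rm R}-P\mathbf 1)$$
is unbiased for $\|\Delta\|_F^2$.

For $n\ge12$ we also use two split-sample statistics, in the manner of [8]. From six observations $Y^{(1)},\dots,Y^{(6)}$ of one half, form
$$X=Y^{(1)}+Y^{(2)}-2Y^{(3)},\qquad X'=Y^{(4)}+Y^{(5)}-2Y^{(6)}.$$
For $i\ne j$, the quantities $X_iX_j/6$ and $(X_i'^2-X_i^2)X_j/6$ are unbiased for $v_2$ and $v_3$ of the probability of the edge $ij$. Let $J=\lfloor n/12\rfloor$. Subtracting left from right gives $2J$ i.i.d. unbiased estimates of $\Delta_a$, $a=2,3$, with zero diagonal. Let $T_a$ be the Frobenius inner product of the average of the first $J$ estimates and the average of the last $J$.

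The critical value of a statistic at a given level is the smallest number that it exceeds with probability at most that level throughout $H_0$. A pooled test divides $\alpha$ among several statistics and rejects when one of them exceeds its critical value. The *GSR test* pools $R_\mu$ and $R_{\sigma-}$ at fixed positive levels with $\alpha_\mu+\alpha_\sigma=\alpha$.

## 3 Theoretical validation

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The *minimum radius* is the infimum of those $\rho$ for which some degree test of level $\alpha$ has power at least $1-\beta$ throughout $H_1(\rho)$. We denote it by $\rho_{\rm ER}$ for the Erdős–Rényi baseline and by $\rho(\mathcal P)$ for an unknown baseline. In this section the constants $C$ and $d_0$, and those implicit in $\asymp$, depend only on the error levels.

### 3.1 Power of the spanning ratios

**Theorem 3.1 (Power of the GSR test).** *Let $n\ge2$, $d\ge d_0$ and $d^{-1/2}\le p\le1/2$. For the Erdős–Rényi baseline, the GSR test has power at least $1-\beta$ throughout $H_1(\rho)$ if $\rho^2\ge Cr$.*

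See the proof in Section A.2. The guarantee holds whatever the shape of the change.

### 3.2 Minimum radius of the separation

**Theorem 3.2 ($(\alpha,\beta)$ minimum radius).** *For all $n\ge2$, $d\ge d_0$ and $1/d\le p\le1/2$,*
$$\rho_{\rm ER}^2\asymp\min\Big\{p^2d^2,\ r,\ \frac{r^2}{b^2+1/d}\Big\}.$$

See the proof in Sections A.2 and A.4. The first term is the order of the squared diameter of the model, and it is at least $r$ when $p\ge d^{-1/2}$. The third term is at least $r$ exactly when $n\le n_*$. Hence no degree test improves the rate in Theorem 3.1 for $n\le n_*$. For fixed $p<1/2$ we have $n_*\asymp d^3$, whereas $n_*=d^5/4$ at $p=1/2$.

The lower bound allows the test to know $p$ and the change location. Additional change-free training data therefore cannot help.

### 3.3 Exact power

Let $\Phi$ be the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $r_0=\sqrt2\,qr$.

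**Theorem 3.3 (Exact limiting power).** *Consider the Erdős–Rényi baseline with $p$ fixed, and let $n,d\to\infty$.*

*(a) If $\rho^2=\lambda r_0$ with $\lambda>0$ fixed and $n/n_*\to0$, then*
$$\sup_\psi\ \inf_{H_1(\rho)}\mathbb E\psi\longrightarrow\Phi(\lambda-z_\alpha),$$
*where the supremum is over degree tests of level $\alpha$. The test based on $T_1$ attains the limit.*

*(b) For the same $\rho$, the worst-case power of the GSR test over $H_1(\rho)$ is at least $\Phi(\lambda/\sqrt2-z_{\alpha_\sigma})-o(1)$.*

*(c) Suppose that $\max Q_{ij}\le4p$, $\delta=0$ and $\|\Delta\|_F^2/r_0\to\lambda\in[0,\infty)$. The level-$\alpha$ tests based on $R_{\sigma-}$, $R_{\sigma+}$ and $R_\mu$ have limiting powers $\Phi(\lambda/\sqrt2-z_\alpha)$, $\Phi(-\lambda/\sqrt2-z_\alpha)$ and $\alpha$, respectively.*

See the proof in Sections A.2 and A.4. Doubling $n$ multiplies $\lambda$ by $\sqrt2$, and $\alpha_\sigma$ can be taken arbitrarily close to $\alpha$. For $n\ll n_*$, the best possible improvement on GSR is therefore a factor of two in window length. It is achieved by using the known baseline in place of the left half of the window.

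For $n\gg n_*$ the conclusion changes. By (c), all three ratios are powerless against degree-preserving changes with $\|\Delta\|_F^2=o(r)$, although $\rho_{\rm ER}^2=o(r)$. Section A.3 constructs such changes of every size $o(r)$.

### 3.4 Extending the minimum radius to an unknown baseline

**Theorem 3.4 (Unknown baseline).** *Let $n\ge1$ and $d\ge d_0$.*

*(a) If $\mathcal P$ consists of all matrices with off-diagonal entries in $[1/4,3/4]$, then*
$$\rho(\mathcal P)^2\asymp d^2\min\{1,d^2/n\}.$$

*(b) If $\mathcal P$ consists of all matrices with entries in $[0,2p]$, where $1/d\le p\le1/8$, then*
$$\rho(\mathcal P)^2\asymp p^2d^2\min\{1,d/n\}.$$

See the proof in Sections A.2 and A.4. The hard instances in (a) exchange the probabilities $1/2+\epsilon$ and $1/2-\epsilon$ while preserving the mean and the entire covariance matrix of the degree vector. The theorem shows that cumulants beyond the third do not improve the rate.

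## 4 Change of graph structure: an example

The experiment in [14] has $d=n=30$, $p=1/2$ and $\alpha=0.025$, so that $n_*\approx6\times10^6$ and $r_0\approx10.6$. The complete-graph ratios are reported to detect a uniform change of $1/24$ almost always. This change has $\|\Delta\|_F^2\approx1.5$. Against the hardest changes of the same size, the limit in Theorem 3.3(a) is about $0.035$. It reaches $1/2$ only at a root mean square change of about $0.15$ per edge. These figures merely evaluate an asymptotic formula, and we claim no error bound for it at $d=30$.

## Conclusion

For a dense Erdős–Rényi baseline and windows well below $n_*$, the spanning ratios are within a factor of two in window length of the best degree test. A larger improvement in the worst case requires a richer summary of each snapshot. Our results assume independent edges, independent snapshots and a given candidate location. The exact constants for sparse graphs and for $n\gtrsim n_*$ remain open.

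## Appendix A: Proof of theorems

### A.1 Moments of degree vectors

**Lemma A.1.** *Let $\eta_e$ be independent centered variables, indexed by pairs of nodes, with $\mathbb E\eta_e^2+\mathbb E\eta_e^4\le C_0p$. Put $X_i=\sum_{j\ne i}\eta_{ij}$. The following hold for all vectors $a$ and matrices $H$, with $C$ depending only on $C_0$.*

*(a) $\operatorname{Var}(a^TX)\le Cpd\|a\|^2$ and $\operatorname{Var}(X^THX)\le Cp^2d^2\|H\|_F^2$.*

*(b) If $|\eta_e|\le2$ and $X'$ is an independent copy of $X$, then*
$$\operatorname{Var}\sum_{i,j}H_{ij}(X_i^2-X_i'^2)X_j\le Cd^3\|H\|_F^2.$$

*(c) If $d\to\infty$ and $\sum_e|\mathbb E\eta_e^2-v|=o(d^2)$ for a fixed $v>0$, then $(\|X\|^2-\mathbb E\|X\|^2)/(\sqrt2\,vd^{3/2})$ converges in law to $\mathcal N(0,1)$, and its variance tends to one.*

*Proof.* (a) Write $X=\mathcal I\eta$, where the incidence matrix $\mathcal I$ satisfies $\|\mathcal I\|_{op}^2=2(d-1)$. This gives the first bound. For the second, we may take $H$ symmetric. Put $F=\mathcal I^TH\mathcal I$, so that $\|F\|_F\le2d\|H\|_F$. For $e=ij$ we have $F_{ee}=H_{ii}+H_{jj}+2H_{ij}$, so $\sum_eF_{ee}^2\le Cd\|H\|_F^2$. Hence
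$$\operatorname{Var}(\eta^TF\eta)=2\sum_{e\ne f}F_{ef}^2\,\mathbb E\eta_e^2\,\mathbb E\eta_f^2+\sum_eF_{ee}^2\operatorname{Var}\eta_e^2\le C(p^2d^2+pd)\|H\|_F^2.$$
The claim follows because $pd\ge1$.

(b) Put $V_i=X_i^2-\mathbb EX_i^2$, and define $V'$ from $X'$. The sum equals $V^THX-V'^THX$. Part (a), with a diagonal matrix, gives $\mathbb E(a^TV)^2\le Cd^2\|a\|^2$. By independence,
$$\mathbb E(V'^THX)^2\le Cd^2\,\mathbb E\|HX\|^2\le Cd^3\|H\|_F^2.$$
For $f=V^THX$, resample $\eta_e$ and mark the new quantities by a star. Since $f^*-f=(V^*-V)^THX^*+V^TH(X^*-X)$,
$$|f^*-f|\le C\sum_{i\in e}\big\{(1+|X_i|)\,|(HX^*)_i|+|(H^TV)_i|\big\}.$$
Boundedness gives $\mathbb E(a^TX)^4\le Cd^2\|a\|^4$. By Cauchy–Schwarz,
$$\mathbb E(f^*-f)^2\le Cd^2\sum_{i\in e}\big(\|H_{i\cdot}\|^2+\|H_{\cdot i}\|^2\big).$$
Sum over $e$ and apply the Efron–Stein inequality.

(c) We have $\|X\|^2=2\sum_e\eta_e^2+\sum_{e\sim f}\eta_e\eta_f$, where the last sum is over ordered pairs of adjacent edges. The first sum has variance $O(d^2)$, and the second has variance $(2+o(1))v^2d^3$. Deleting the $o(d^2)$ edges with $\mathbb E\eta_e^2<v/2$ changes the second sum by $o(d^{3/2})$ in $L^2$.

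What remains is a quadratic form with zero diagonal in independent standardized variables with bounded fourth moments. By de Jong [5, Theorem 5.2], such a form is asymptotically normal if the operator norm of its matrix is negligible relative to its standard deviation. Here that norm is $O(d)=o(d^{3/2})$. ∎

### A.2 Power of the tests

The traces $S_{\rm L},S_{\rm R}$ are U-statistics with kernel $\|Y_t-Y_{t'}\|^2/2$, so their variances are at most $2/n$ times that of the kernel. Also $S_\mu=\|X+\sqrt n\,\delta\|^2$, where $X$ is as in Lemma A.1 and $\mathbb E\|X\|^2=\tau_P+\tau_Q$. Lemma A.1(a) gives
$$\operatorname{Var}S_{\rm L},\ \operatorname{Var}S_{\rm R},\ \operatorname{Var}T_1\le Cr^2,\qquad \operatorname{Var}S_\mu\le C\big(p^2d^3+pd\,n\|\delta\|^2\big). \tag{A.1}$$

**Proof of Theorem 3.1.** We have $\tau_P\asymp pd^2$ and $r/\tau_P\le C/\sqrt d$. By (A.1) and Chebyshev's inequality, the critical value of $R_{\sigma-}$ is at most $1+Cr/\tau_P$, and that of $S_\mu/(S_{\rm L}+S_{\rm R})$ is at most $1+C/\sqrt d$. In each of the next two cases, the stated event has probability tending to one as $\ell\to\infty$, uniformly in the other parameters.

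- If $\tau_P-\tau_Q\ge\ell r$, then $S_{\rm L}-S_{\rm R}\ge\ell r/2$ and $S_{\rm R}\le\tau_P$. Thus $R_{\sigma-}\ge1+\ell r/(2\tau_P)$.
- If $n\|\delta\|^2\ge\ell pd^{3/2}$, then $S_\mu-S_{\rm L}-S_{\rm R}\ge n\|\delta\|^2/2$ and $S_{\rm L}+S_{\rm R}\le\sqrt\ell\,pd^2$. Thus $S_\mu/(S_{\rm L}+S_{\rm R})\ge1+\sqrt\ell/(2\sqrt d)$.

In both cases the test rejects once $\ell$ is large. Now let $\|\Delta\|_F^2\ge2\ell r$ with $\ell\ge1$. If the first case fails, (2.1) gives $\sqrt d\,\|\delta\|\ge\ell r$. Then $n\|\delta\|^2\ge\ell^2p^2d^2\ge\ell pd^{3/2}$, which is the second case. ∎

**Proof of the upper bounds in Theorems 3.2 and 3.4.** By Lemma A.1, the covariance operator of one estimate of $\Delta_a$ has norm at most $\gamma_a$, where $\gamma_2=Cp^2d^2$ and $\gamma_3=Cd^3$. (In Theorem 3.4(a), take $p=1/2$.) Therefore
$$\mathbb ET_a=\|\Delta_a\|_F^2,\qquad \operatorname{Var}T_a\le2\gamma_a\|\Delta_a\|_F^2/J+d^2\gamma_a^2/J^2.$$
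By Chebyshev's inequality, $T_1$, $T_2$ and $T_3$ achieve any prescribed error levels when, respectively,
$$\|\Delta\|_F^2\ge Cr,\qquad \|\Delta_2\|_F^2\ge Cr^2,\qquad \|\Delta_3\|_F^2\ge Cd^4/n. \tag{A.2}$$
The last two tests do not require $P$ to be known.

For $x\in[1/4,3/4]$ and $y\in[0,1]$, we have $2v_2(x)\ge3/8$ and
$$2v_2(x)(y-x)=v_3(x)-v_3(y)+(1-2y)\{v_2(y)-v_2(x)\}.$$
So, if the off-diagonal entries of $P$ lie in $[1/4,3/4]$,
$$\|\Delta\|_F\le3\big(\|\Delta_2\|_F+\|\Delta_3\|_F\big). \tag{A.3}$$
Together with (A.2), this gives the bound $Cd^4/n$ in Theorem 3.4(a). In part (b), $\|\Delta_2\|_F\ge\|\Delta\|_F/2$ gives the bound $Cr^2$. The bounds $Cd^2$ and $Cp^2d^2$ hold because $H_1(\rho)$ is then empty, and they also cover $n<12$.

In Theorem 3.2, the alternative is empty for $\rho>3pd$, and $T_1$ gives the bound $Cr$. The third bound is needed only if $r<b^2+1/d$. Since $r\ge\sqrt{d/n}$, this forces $n>d/4\ge12$. There are two cases.

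- If $b^2\ge1/d$, use $b\|\Delta\|_F\le\|\Delta_2\|_F+\|\Delta\|_F^2$, which follows from (2.1). For large $C'$, the condition $\|\Delta\|_F\ge C'r/b$ then implies one of the first two conditions in (A.2).
- If $b^2<1/d$, then $p\ge1/4$, and (A.3) gives the bound $Cd^4/n\asymp dr^2$. ∎

**Proof of Theorem 3.3(b), (c) and attainability in (a).** It suffices to consider sequences of alternatives, and we may pass to subsequences. If $\|\Delta\|_F^2/r\to\infty$, the arguments above show that the powers of $T_1$ and of the GSR test tend to one. Assume therefore that $\|\Delta\|_F^2/r_0\to\lambda'<\infty$. This includes the null hypothesis.

With $\tilde Y_t=Y_t-\mathbb EY_t$ and sums over the right half,
$$S_{\rm R}=\frac1n\sum_t\|\tilde Y_t\|^2-\frac1{n(n-1)}\sum_{t\ne t'}\tilde Y_t^T\tilde Y_{t'}.$$
The second term is centered, with variance $O(d^3/n^2)=o(r^2)$. Since $\sum_e|v_2(Q_e)-pq|\le d\|\Delta\|_F=o(d^2)$, Lemma A.1(c) applies to each summand of the first term. It also shows that the squares of the standardized summands are uniformly integrable. Lindeberg's theorem gives $(S_{\rm R}-\tau_Q)/r_0\Rightarrow\mathcal N(0,1)$, and the same holds independently on the left.

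The linear term of $T_1$ has variance $O(d^2/n)=o(r^2)$. Hence $T_1/r_0\Rightarrow\mathcal N(\lambda',1)$, which proves attainability.

If $n\|\delta\|^2/d^{3/2}\to\infty$, the power of $R_\mu$ tends to one. If this quantity is bounded, then $|\mathbf 1^T\delta|=O(d^{5/4}/\sqrt n)=o(r)$, and (2.1) yields
$$\frac{\tau_P(R_{\sigma\mp}-1)}{\sqrt2\,r_0}\Rightarrow\mathcal N\big(\pm\lambda'/\sqrt2,\,1\big).$$
This proves (b) and the first two limits in (c). Finally, let $\delta=0$. Lemma A.1(c) applies to $S_\mu$ with $v=2pq$, and $S_{\rm L}+S_{\rm R}=\tau_P+\tau_Q+o_{\mathbb P}(d^{3/2})$. Therefore
$$\sqrt{d/2}\,\Big(\frac{S_\mu}{S_{\rm L}+S_{\rm R}}-1\Big)\Rightarrow\mathcal N(0,1)$$
under both the null and the alternative. ∎

### A.3 Reduction of the likelihood ratio

Fix an integer $K\ge5$. From now on, $C$ depends only on $K$. Let $d\ge4K$ and $m=2\lfloor d/(4K)\rfloor$. Choose $2K$ disjoint *groups* of $m$ nodes, arrange them into $K$ *cells* of two groups each, and split every group into pairs.

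A *block* $B$ consists of the four edges between a pair $\{i,j\}$ in the first group of a cell and a pair $\{k,l\}$ in its second group. There are $N=Km^2/4$ blocks, and they are edge-disjoint. An edge that lies in no block is *free*. In particular, all edges between different cells are free.

Let $0<\epsilon\le p$. Free edges always have probability $p$. A block in state $\xi\in\{-1,0,1\}$ gives probability $p+\xi\epsilon$ to the edges $ik,jl$ and probability $p-\xi\epsilon$ to $il,jk$. No choice of states changes any expected degree.

Norms and inner products of functions refer to i.i.d. Bernoulli$(p)$ edges. Put $\kappa=1/(pq)$ and $\chi_{xy}=\kappa(A_{xy}-p)$. Multilinear monomials in the $\chi_{xy}$ are orthogonal, and a monomial of degree $a$ has squared norm $\kappa^a$. The likelihood ratio of state $\xi$ to state $0$ is
$$\Lambda_\xi=(1+\xi\epsilon\chi_{ik})(1+\xi\epsilon\chi_{jl})(1-\xi\epsilon\chi_{il})(1-\xi\epsilon\chi_{jk})=1+\sum_{a=1}^4(\xi\epsilon)^aL_a,$$
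where
$$\begin{aligned}
L_1&=\chi_{ik}+\chi_{jl}-\chi_{il}-\chi_{jk},\\
L_2&=\chi_{ik}\chi_{jl}+\chi_{il}\chi_{jk}-(\chi_{ik}+\chi_{jl})(\chi_{il}+\chi_{jk}),\\
L_3&=\chi_{il}\chi_{jk}(\chi_{ik}+\chi_{jl})-\chi_{ik}\chi_{jl}(\chi_{il}+\chi_{jk}),\\
L_4&=\chi_{ik}\chi_{jl}\chi_{il}\chi_{jk}.
\end{aligned}$$
Also put $M=\chi_{ik}\chi_{jl}-\chi_{il}\chi_{jk}$.

Let $E_B$ consist of the edges of $B$ and all free edges. For functions $f,g$ of these edges, write $f\equiv g$ if they have the same conditional expectation given the degree vector of the subgraph on $E_B$.

**Lemma A.2 (Switching identity).** *Form $L_1$, $M$ and $L_3$ from any four-cycle in $E_B$. For every function $F$ of the remaining edges of $E_B$,*
$$F\cdot(L_1+bM+pqL_3)\equiv0.$$

*Proof.* We have $A_{xy}/p=1+q\chi_{xy}$ and $(1-A_{xy})/q=1-p\chi_{xy}$. Expanding gives
$$L_1+bM+pqL_3=\kappa^2\big\{A_{ik}A_{jl}(1-A_{il})(1-A_{jk})-(1-A_{ik})(1-A_{jl})A_{il}A_{jk}\big\}.$$
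The two configurations on the right have the same probability and produce the same degrees. ∎

The next lemma is the main step.

**Lemma A.3 (Reduced likelihood ratio).** *For each block $B$ there are centered functions $e_B,o_B$ of the edges in $E_B$ such that $\Lambda_{\pm1}\equiv1+e_B\pm o_B$ and the following hold.*

*(i) $\|e_B\|\le C\epsilon^2/(pd)$ and $\|o_B\|^2\le C\epsilon^2(b^2+1/d)/(pd)^2$.*

*(ii) If $B\ne B'$ lie in the same cell, then $o_B$ is orthogonal to $e_{B'}$ and $o_{B'}$.*

*(iii) There are mutually orthogonal, centered, multilinear quadratic polynomials $Z_x$ in the free edges, one for each of the $2Km$ grouped nodes, such that*
$$\|Z_x\|^2=\frac{\kappa^2}{2(K-1)(K-2)m^2},\qquad \Big\|\sum_Be_B+\frac{\epsilon^2m}2\sum_xZ_x\Big\|\le\frac{C\epsilon^2}p.$$

*Proof.* Call a function *local* to $B$ if its monomials touch no node of the cell of $B$ other than $i,j,k,l$. Call it *marked* if, in addition, each monomial touches both $\{i,j\}$ and $\{k,l\}$. A function marked for $B$ is orthogonal to every function local to another block of the same cell, because the two have no monomial in common.

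A *frame* is an ordered quadruple $(U,V,U',V')$ of groups taken from four distinct cells other than the cell of $B$. A group used as a subscript denotes an average over its nodes. For example, $\chi_{xU}=m^{-1}\sum_{u\in U}\chi_{xu}$.

*Step 1: replacing one edge.* Let $xy\in E_B$, with $x,y$ outside the cells of $U$ and $V$. For $u\in U$ and $v\in V$, let $M^{uv}$ and $L_3^{uv}$ be the polynomials obtained by taking $(i,k,j,l)=(x,y,v,u)$. Define
$$\chi_{xy}^{UV}=\chi_{xU}+\chi_{yV}-\chi_{UV}-\frac1{m^2}\sum_{u\in U,\,v\in V}\big(bM^{uv}+pqL_3^{uv}\big). \tag{A.4}$$
Averaging Lemma A.2 shows that $F\chi_{xy}\equiv F\chi_{xy}^{UV}$ whenever $F$ involves neither $xy$ nor any edge meeting $U\cup V$. Every monomial of $M^{uv}$ and $L_3^{uv}$ touches all of $x,y,u,v$. All the monomials in (A.4) are therefore distinct, and since $pd\ge1$,
$$\|\chi_{xy}^{UV}\|^2=\frac{2\kappa}m+\frac{5\kappa+2b^2\kappa^2}{m^2}\le\frac C{pd}. \tag{A.5}$$

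*Step 2: the linear term.* Fix a frame, and apply (A.4) to each edge of $L_1$, with $x\in\{i,j\}$ and $y\in\{k,l\}$. The terms $\chi_{xU}$, $\chi_{yV}$ and $\chi_{UV}$ cancel in the alternating sum. The quadratic terms are marked and have total norm at most $Cb/(pd)$.

There remain sixteen sums of the form $\pm pq\,m^{-2}\sum_{u,v}$ of a cubic monomial. Each such monomial is a three-edge path through $x,y,u,v$. Replace its middle edge by applying Step 1 with $U',V'$. The two outer edges still cover $x,y,u,v$. The result is therefore marked, and within each sum the terms with different $(u,v)$ are orthogonal. By (A.5), each sum now has norm at most
$$pq\cdot m^{-1}\cdot\kappa\cdot C(pd)^{-1/2}\le C(pd^3)^{-1/2}.$$
We have obtained a marked function $\hat L_1\equiv L_1$ with
$$\|\hat L_1\|^2\le C(b^2+1/d)/(pd)^2.$$

*Step 3: products of two edges.* Let $xy$ and $x'y'$ be distinct edges of $B$, with $x,x'\in\{i,j\}$. Let $[xy,x'y']$ be the average of $\chi_{xy}^{UV}\chi_{x'y'}^{U'V'}$ over all frames. Two applications of Step 1 give $[xy,x'y']\equiv\chi_{xy}\chi_{x'y'}$. For each frame the two factors depend on disjoint sets of edges. By (A.5), the norm of $[xy,x'y']$ is at most $C/(pd)$.

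Let $Z_{xx'}$, $\Gamma_x$ and $\Gamma_0$ be the frame averages of $\chi_{xU}\chi_{x'U'}$, $\chi_{xU}\chi_{U'V'}$ and $\chi_{UV}\chi_{U'V'}$. The set of frames is invariant under permutations of its four entries. Hence $Z_{xx'}=Z_{x'x}$, and multiplying out (A.4) gives
$$[xy,x'y']=Z_{xx'}+Z_{yy'}-\Gamma_x-\Gamma_y-\Gamma_{x'}-\Gamma_{y'}+\Gamma_0+(\text{marked}). \tag{A.6}$$
Each named term has norm at most $\kappa/m$, so the marked part has norm at most $C/(pd)$.

Replace every product in $M$ and $L_2$ by its bracket, and call the results $\hat M$ and $\hat L_2$. In $\hat M=[ik,jl]-[il,jk]$ all the named terms of (A.6) cancel, so $\hat M$ is marked. In $\hat L_2$ the terms $Z_{ij}$ and $Z_{kl}$ cancel. Writing $Z_x=Z_{xx}$, we get
$$\hat L_2=\sum_{x\in\{i,j,k,l\}}(2\Gamma_x-Z_x)-2\Gamma_0+(\text{marked}). \tag{A.7}$$
Finally, $\hat L_4=\chi_{il}\chi_{jk}[ik,jl]\equiv L_4$ is marked and has norm at most $C\kappa/(pd)$.

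*Step 4: conclusion.* Lemma A.2, applied to $B$ itself, gives $L_3\equiv-\kappa(L_1+bM)$. We may therefore take
$$e_B=\epsilon^2\hat L_2+\epsilon^4\hat L_4,\qquad o_B=\epsilon(1-\epsilon^2\kappa)\hat L_1-\epsilon^3\kappa b\hat M.$$
Both are centered, since equivalent functions have the same mean. The inequality $\epsilon^2\kappa\le1$ gives (i). The function $o_B$ is marked and $e_B$ is local, which gives (ii).

For (iii), note that $Z_x$ is the average of $2(K-1)(K-2)m^2$ distinct monomials $\chi_{xu}\chi_{xu'}$, each a two-edge path centered at $x$. This gives the orthogonality and the norm. Now sum (A.7) over the $m^2/4$ blocks of one cell. Each node of the cell occurs in $m/2$ of them, and
$$\frac m2\Big\|\sum_x\Gamma_x\Big\|\le\frac m2\cdot\sqrt{2m}\cdot\kappa m^{-3/2}\le\kappa,\qquad \frac{m^2}4\|\Gamma_0\|\le\kappa.$$
The marked parts of the $e_B$ are orthogonal within the cell, so their sum has norm at most $m\cdot C\epsilon^2/(pd)$. Summing over the $K$ cells completes the proof. ∎

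### A.4 Minimum radius

Give each block a pair of states $\xi_B=(\xi^{\rm L},\xi^{\rm R})$, one for each half of the window. Let $\nu_0,\nu_1$ be laws on such pairs, each with mass at least $1/2$ at $0=(0,0)$. Under $\mathbb E_s$, the $\xi_B$ are i.i.d. with law $\nu_s=(1-s)\nu_0+s\nu_1$, and the graphs are drawn given the states. For a degree test $\psi$, put $\pi(s)=\mathbb E_s\psi$.

For a function $f$ of one graph, let $\Pi^{\rm L}[f]=\prod_{t\le n}(1+f(A_t))$, and define $\Pi^{\rm R}[f]$ in the same way over $t>n$. With $f_{B,\xi}=\xi^2e_B+\xi o_B$, set
$$g_B=\sum_{\xi^{\rm L},\xi^{\rm R}}(\nu_1-\nu_0)(\xi^{\rm L},\xi^{\rm R})\ \Pi^{\rm L}[f_{B,\xi^{\rm L}}]\ \Pi^{\rm R}[f_{B,\xi^{\rm R}}].$$

**Lemma A.4 (Interpolation).** *For every function $G$ of the free edges of the $2n$ graphs and every $s\in[0,1]$,*
$$\big|\pi'(s)-\mathbb E_s[\psi G]\big|^2\le\Big\|\sum_Bg_B-G\Big\|^2+\sum_B\|g_B\|^2.$$

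*Proof.* Differentiating the product prior gives
$$\pi'(s)=\sum_B\sum_\xi(\nu_1-\nu_0)(\xi)\,\mathbb E_s[\psi\mid\xi_B=\xi].$$
Write each conditional expectation as an expectation given $\xi_B=0$, weighted by the product of the $2n$ likelihood ratios of the block. Condition further on the edges of all the other blocks. The edges in $E_B$ are then i.i.d. Bernoulli$(p)$ in every snapshot, and $\psi$ depends on them only through their degree vectors. Each likelihood ratio may therefore be replaced by its equivalent from Lemma A.3. This gives
$$\pi'(s)=\mathbb E_s\Big[\psi\sum_B\omega_Bg_B\Big],\qquad \omega_B=\frac{\mathbf 1\{\xi_B=0\}}{\nu_s(0)}.$$

On the event $\xi_B=\xi_{B'}=0$, all the edges entering $g_B$, $g_{B'}$ and $G$ are i.i.d. Bernoulli$(p)$. For $B\ne B'$ it follows that
$$\mathbb E_s[\omega_B\omega_{B'}g_Bg_{B'}]=\langle g_B,g_{B'}\rangle.$$
In the same way, $\mathbb E_s[\omega_Bg_BG]=\langle g_B,G\rangle$, $\mathbb E_sG^2=\|G\|^2$ and $\mathbb E_s[\omega_B^2g_B^2]\le2\|g_B\|^2$. Hence $\mathbb E_s(\sum_B\omega_Bg_B-G)^2$ is at most the stated bound. Apply Cauchy–Schwarz, using $0\le\psi\le1$. ∎

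Put
$$\theta=\frac{\epsilon^2d^2}r,\qquad \zeta=\frac{\epsilon^2d^2(b^2+1/d)}{r^2},\qquad w=\max_B\big(\|e_B\|+\|o_B\|\big)^2.$$
Lemma A.3(i) becomes
$$n\|e_B\|^2\le C\theta^2/d^3,\qquad n\|o_B\|^2\le C\zeta/d. \tag{A.8}$$
We also use the following two facts, for centered $f,f'$ and products over the same half:
$$\langle\Pi[f],\Pi[f']\rangle=(1+\langle f,f'\rangle)^n,\qquad |(1+x)^n-1-nx|\le n^2x^2\quad\text{if } n|x|\le1. \tag{A.9}$$

**Proposition A.5.** *Let $\nu_0$ be the point mass at $(0,0)$. Let $\nu_1$ give mass $1/2$ to $(0,0)$ and mass $1/4$ to each of $(0,\pm1)$. Put*
$$G=-\frac{\epsilon^2m}4\sum_{t>n}\sum_xZ_x(A_t).$$
*If $nw\le1$, then*
$$\|G\|^2=\frac{\epsilon^4\kappa^2nKm}{16(K-1)(K-2)}\le C\theta^2,\qquad \big|\pi'(s)-\mathbb E_s[\psi G]\big|\le C\Big(\frac\theta{\sqrt d}+\frac{\theta^2}d+\zeta\Big).$$

*Proof.* The norm of $G$ follows from Lemma A.3(iii). With $\Pi=\Pi^{\rm R}$, write
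$$g_B=\tfrac12\sum_{t>n}e_B(A_t)+\tfrac12g_B'+\tfrac14g_B'',$$
where
$$g_B'=\Pi[e_B]-1-\sum_{t>n}e_B(A_t),\qquad g_B''=\Pi[e_B+o_B]+\Pi[e_B-o_B]-2\Pi[e_B].$$
We bound the three parts in turn.

- By Lemma A.3(iii), the sum of the first parts over all blocks differs from $G$ by at most $C\sqrt n\,\epsilon^2/p=C\theta/\sqrt d$ in norm.
- By (A.9), $\|g_B'\|\le n\|e_B\|^2$. The triangle inequality and (A.8) give $\|\sum_Bg_B'\|\le C\theta^2/d$.
- When $\|g_B''\|^2$ is expanded by (A.9), the constant and linear terms cancel, so $\|g_B''\|\le4nw$. Every term in the expansion of $g_B''$ contains a factor $o_B(A_t)$. By Lemma A.3(ii), the $g_B''$ are orthogonal within a cell. Hence $\|\sum_Bg_B''\|\le Cd\,nw\le C(\theta^2/d^2+\zeta)$.

The same estimates give $(\sum_B\|g_B\|^2)^{1/2}\le Cd(\theta d^{-3/2}+nw)$. Now apply Lemma A.4. ∎

**Proof of the lower bound in Theorem 3.2.** Take $K=5$ and the priors of Proposition A.5. For a small constant $c_0\le1/4$, choose
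$$\epsilon^2d^2=c_0\min\Big\{p^2d^2,\ r,\ \frac{r^2}{b^2+1/d}\Big\}.$$
Then $\epsilon\le p$ and $\theta,\zeta\le c_0$, and (A.8) gives $nw\le1$. By Proposition A.5, $|\pi'(s)|\le Cc_0$. For small $c_0$, every degree test of level $\alpha$ therefore satisfies
$$\pi(1)\le\alpha+(1-\alpha-\beta)/2.$$

Each block with a nonzero state contributes $8\epsilon^2$ to $\|\Delta\|_F^2$. Under $\nu_1$, Chebyshev's inequality shows that there are at least $N/4$ such blocks with probability at least $1-4/N$. A test with power $1-\beta$ throughout $H_1(\rho)$, where $\rho^2=2N\epsilon^2$, would thus have $\pi(1)\ge1-\beta-4/N$. This is a contradiction for $d\ge d_0$. Since $N\asymp d^2$, the bound follows. ∎

**Proof of the optimality in Theorem 3.3(a).** Fix $K$ and $\lambda'>\lambda$. Use the same priors, with $\epsilon$ defined by $Km^2\epsilon^2=\lambda'r_0$. Then $\epsilon\to0$, $\theta=O(1)$ and $\zeta=\theta\sqrt{n/n_*}\to0$. By the law of large numbers, the prior at $s=1$ gives $H_1(\rho)$ probability tending to one.

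Proposition A.5 gives $\pi'(s)=\mathbb E_s[\psi G]+o(1)$, uniformly in $s$ and $\psi$. Since $\kappa^2nr_0^2=2d^3$ and $d/m\to2K$,
$$\|G\|^2\longrightarrow\gamma^2:=\frac{\lambda'^2K^2}{(K-1)(K-2)}.$$
The law of $G$ does not depend on $s$, and $G$ is a sum of $n$ i.i.d. centered quadratic polynomials in Bernoulli$(p)$ variables. By Bonami's lemma [11, Chapter 9], such a polynomial satisfies $\mathbb Ef^4\le C_p(\mathbb Ef^2)^2$. Lyapunov's theorem gives $G\Rightarrow\mathcal N(0,\gamma^2)$.

For every real $x$,
$$\mathbb E_s[\psi G]\le x\pi(s)+\mathbb E(G-x)_+.$$
The last term converges to its Gaussian value, uniformly for $x$ in compact sets. Fix $a\in(\alpha,1)$ and take $x=-\gamma\Phi^{-1}(\pi(s))$. Whenever $\pi(s)\in[\alpha,a]$, we obtain
$$\pi'(s)\le\gamma\,\Phi'\big(\Phi^{-1}(\pi(s))\big)+o(1),\qquad\text{and hence}\qquad \frac{d}{ds}\Phi^{-1}(\pi(s))\le\gamma+o(1).$$

Suppose that $\pi(1)\ge a$ along a subsequence. Since $\pi(0)\le\alpha$, there is an interval of values of $s$ on which $\pi$ passes from $\alpha$ to $a$ without leaving $[\alpha,a]$. Integrating over it gives $\Phi^{-1}(a)+z_\alpha\le\gamma$. Therefore $\limsup\pi(1)\le\Phi(\gamma-z_\alpha)$. The worst-case power over $H_1(\rho)$ is at most $\pi(1)+o(1)$. Letting $K\to\infty$ and $\lambda'\downarrow\lambda$ finishes the proof. ∎

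**Proof of the lower bounds in Theorem 3.4.** Take $K=5$, and take $p=1/2$ in part (a). Both priors give mass $1/2$ to $(0,0)$. Let $\nu_0$ give mass $1/4$ to each of $\pm(1,1)$, and let $\nu_1$ give mass $1/4$ to each of $\pm(1,-1)$. For a small constant $c_0\le1/4$, choose
$$\epsilon^2=c_0p^2\min\Big\{1,\ \frac d{n(b^2+1/d)}\Big\}.$$
All edge probabilities lie in $[p/2,3p/2]$, so $P,Q\in\mathcal P$. The prior at $s=0$ is supported on $H_0$. Moreover $\zeta\le c_0$ and $n\|e_B\|^2\le Cn\epsilon^4/(pd)^2\le Cc_0^2$, so $nw\le1$ for small $c_0$.

For these priors, $g_B=-\tfrac14D_B^{\rm L}D_B^{\rm R}$, where on either half
$$D_B=\Pi[e_B+o_B]-\Pi[e_B-o_B]=\int_{-1}^1\sum_to_B(A_t)\prod_{t'\ne t}\big(1+(e_B+uo_B)(A_{t'})\big)\,du.$$
Separating the diagonal and off-diagonal terms, the squared norm of the integrand is at most
$$\big(n\|o_B\|^2+n^2\|o_B\|^2w\big)(1+w)^n\le6n\|o_B\|^2.$$
Hence $\|g_B\|\le6n\|o_B\|^2\le C\zeta/d$. Every term of $D_B$ contains a factor $o_B(A_t)$, so the $g_B$ are orthogonal within a cell. Lemma A.4 with $G=0$ gives $|\pi'(s)|\le C\zeta\le Cc_0$.

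Under $\nu_1$, each block with a nonzero state contributes $32\epsilon^2$ to $\|\Delta\|_F^2$. The argument used for Theorem 3.2 now gives $\rho(\mathcal P)^2\ge8N\epsilon^2$. This is the stated rate, because $b=0$ in part (a) and $b\asymp1$ in part (b). ∎
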